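# No Hard Feelings: Fair Prophet Inequalities Without Justified Envy

Claude

*Autonomous unpublished manuscript*

## Abstract

McIntyre, Steinberg, Westbrook and Zhang showed that an offline algorithm with identity-independent fairness (IIF) is at most $\frac12$-competitive if it may hire only the best candidate. That restriction says that no rejected candidate has justified envy. We determine its cost with $k$ selections, in online settings, and from samples. Online, the restriction is that nobody is hired after a better candidate has been rejected. All fairness requirements are exact.

Under this restriction, an online algorithm that uses $m$ samples per distribution and satisfies either IIF or time-independent fairness (TIF) is at most $m/k$-competitive. For every $m\ge2$, we match this bound up to an absolute constant with an algorithm that has all three properties. A constant ratio therefore takes $\Theta(k)$ samples.

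With known distributions, the optimal online ratio under the same requirements is $1-(1+o(1))\sqrt{3\ln k/k}$ as $k\to\infty$, and $3k$ samples attain it. For IIF algorithms without justified envy we also find two exact ratios: $1/e$ for one online selection with known distributions, and $k/(k+1)$ for $k$ offline selections.

**Keywords:** prophet inequalities, individual fairness, justified envy, sample complexity, multiple selections

## 1 Introduction

Imagine that you have $k$ jobs to fill and must answer each applicant at the end of their interview. You would like to make two promises. First, equally good applicants have equal chances, whoever they are and whenever they come. Second, once you turn someone away, you will not give a job to a weaker applicant.

Either promise is easy to keep alone. For the first, you can reject a few good early applicants at random, so that they do no better than late applicants who may find the jobs gone. For the second, you can fix a threshold. Together they are harder, because each random rejection raises the bar for everyone who follows.

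We study this conflict in the prophet model. The values $X_1,\dots,X_n$ are independent and nonnegative, with finite means. An algorithm hires at most $k$ candidates, and ALG is their total value. PROPHET is the sum of the $k$ largest values. An algorithm is $\alpha$-competitive if $\mathbb E[\mathrm{ALG}]\ge\alpha\,\mathbb E[\mathrm{PROPHET}]$ for every instance and arrival order.

Arsenis and Kleinberg [3] formalized the first promise. For $k=1$ they gave a fair $\frac12$-competitive online algorithm for known distributions. They also gave a fair $\frac12$-competitive offline algorithm with one sample, and a fair $\frac19$-competitive online algorithm with two samples.

McIntyre, Steinberg, Westbrook and Zhang [10] improved the last guarantee to $\frac16$. Their Theorem 3 shows that the offline $\frac12$ is optimal if only the maximum may be hired. They also proved that using the $k$th largest sample as a threshold is $\frac12$-competitive for $k$ selections, and they asked for fair algorithms with $k$ selections.

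All three of these sample-based algorithms keep the second promise. One might therefore hope to combine them into a fair $k$-selection algorithm that keeps it and still uses only one or two samples. We show that this is impossible with a constant ratio, and we find out what is possible.

### 1.1 Our results

**Definition 1 (IIF and TIF [3]).** An algorithm is *IIF* if, for each instance and arrival order, there is a function $p$ such that $\Pr[i\text{ is hired}\mid X_i]=p(X_i)$ almost surely for all $i$. It is *TIF* if, for each instance and each $i$, the quantity $\Pr[i\text{ is hired}\mid X_i]$ is the same for all arrival orders.

**Definition 2 (JEF).** An offline algorithm is *justified-envy-free* (JEF) if, almost surely, no hired candidate has a smaller value than a rejected one. An online algorithm is JEF if, almost surely, no hired candidate has a smaller value than one rejected earlier.

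We take the term justified envy from school choice [1]. For one offline selection, JEF is the restriction in Theorem 3 of [10]. Fairness conditions that compare a decision only with earlier ones were studied by Gupta and Kamble [7]. Their condition protects the later individual, and ours protects the earlier one.

An *$m$-sample algorithm* learns about the distributions only through $m$ independent copies of $(X_1,\dots,X_n)$. Its fairness properties must hold on every instance, with probabilities taken over the samples too. Our impossibility results allow the algorithm to know the arrival order. Our algorithms do not need to know it in advance.

**Theorem 1.** *For all $k,m\ge1$, an online $m$-sample JEF algorithm that is IIF or TIF is at most $m/k$-competitive.*

**Theorem 2.** *There are online algorithms that are IIF, TIF and JEF with the following guarantees.*

*(a) With $m\ge2$ samples, the ratio is at least $\gamma\min(1,m/k)$, where $\gamma>0$ is an absolute constant.*

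*(b) With $3k$ samples, the ratio is at least $1-\sqrt{3\ln k/k}-O(1/\sqrt k)$.*

Theorem 1 depends on having both kinds of fairness. The single-sample Rehearsal algorithm of Azar, Kleinberg and Weinberg [4] has ratio $1-O(1/\sqrt k)$. It is JEF, since it rejects only values below all its remaining thresholds. Without JEF, two samples give IIF, TIF and a ratio tending to $1$ (Section 4.5).

Dughmi, Livanos and Nuti [6] recently showed that, for $k\ge2$, no fixed number of samples gives an exactly optimal online contention resolution scheme. In their problem one sample still gives $1-O(1/\sqrt k)$. In ours, a fixed number of samples gives a ratio tending to zero.

The constant $3$ in Theorem 2(b) cannot be improved by further information.

**Theorem 3.** *As $k\to\infty$, an online JEF algorithm that is IIF or TIF has ratio at most $1-(1-o(1))\sqrt{3\ln k/k}$, even if it knows the distributions.*

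Without JEF the loss is only $O(1/\sqrt k)$, because Alaei's scheme [2] can hire every candidate above a suitable threshold with the same probability $1-1/\sqrt{k+3}$. For static thresholds, which need not be IIF or TIF, the optimal loss is asymptotically $\sqrt{\ln k/k}$ with known distributions and $\sqrt{2\ln k/k}$ with one sample; see Nuti and Westbrook [11].

Our last two theorems give exact constants.

**Theorem 4.** *For $k=1$ and known distributions, the optimal ratio of an online IIF and JEF algorithm is $1/e$. It is attained by an algorithm that is also TIF.*

The best earlier guarantee we know of with these properties is the $\frac16$ of [10].

**Theorem 5.** *For every $k$, the optimal ratio of an offline IIF and JEF algorithm is $k/(k+1)$. One sample suffices to attain it, and knowing the distributions does not improve it.*

The case $k=1$ of Theorem 5 is due to [3] and [10].

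### 1.2 Our techniques

For Theorem 1, we show that the risk of running out of jobs compounds down the ranking. The $d$th best candidate must be charged for this risk $d$ times. An algorithm with $m$ samples can charge for it only $m$ times.

The algorithm for Theorem 2 follows the same pattern: each sample lowers the threshold by one step. We obtain exact fairness by exchanging the past realizations with part of one sample. Mixing past realizations with samples comes from the double-sample algorithm of [3], which is a special case of ours. A related reshuffling is used by Cristi and Zhang [5].

For Theorem 3, we track the gap between the probability that a value may still be hired and the probability that it is hired. Rejections use this gap up. What remains allows the jobs to run out with probability only about $k^{-3/2}$, which explains the constant $3$.

Several of our examples use a candidate who is rarely present but still constrains the algorithm through IIF. This device comes from [3] and [10].

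## 2 Measuring Values by Level

The following conventions apply to our algorithms.

We add candidates of value zero at the end so that $n\ge2k$. As in [3], we attach an independent uniform tie-breaker to every value and sample, and compare lexicographically. The distributions then have no atoms. Our algorithms hire a tie-broken value with a probability that depends on neither identity nor order. Averaging over the tie-breaker gives IIF and TIF for the original values. JEF also carries over.

The *level* of a tie-broken value $x$ is
$$\ell(x)=\sum_i\Pr[X_i>x],$$
with $\ell(+\infty)=0$ and $\ell(-\infty)=n$. Better values have smaller levels. By the probability integral transform, the expected number of candidates with level in $[a,b]\subseteq[0,n]$ is $b-a$. There is also a nonincreasing function $v$ such that a candidate of level $\ell$ almost surely has value $v(\ell)$.

If each candidate of level $\ell$ is hired with probability $p(\ell)$, then
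$$\mathbb E[\mathrm{ALG}]=\int_0^n v(\ell)p(\ell)\,d\ell,\qquad \mathbb E[\mathrm{PROPHET}]\le\int_0^k v(\ell)\,d\ell.\tag{1}$$
The inequality holds because the levels of the prophet's hires have intensity at most $1$ and total mass $k$. Since $v$ is nonincreasing, for $0<b\le k$ we get
$$p\ge a\text{ on }[0,b)\quad\Longrightarrow\quad \mathbb E[\mathrm{ALG}]\ge \frac{ab}{k}\,\mathbb E[\mathrm{PROPHET}].\tag{2}$$

We use the following Chernoff bounds for a sum $Z$ of independent Bernoulli variables. If $\mathbb EZ\le\mu$, then $\Pr[Z\ge\mu+z]\le e^{-z^2/(2(\mu+z))}$. If $\mathbb EZ=\mu$, then $\Pr[Z\le\mu-z]\le e^{-z^2/(2\mu)}$.

## 3 With $m$ Samples, the Ratio Is at Most $m/k$

We prove Theorem 1. Assume $m<k$, since otherwise there is nothing to show.

### 3.1 The instances

Fix $\eta\in(0,1)$ and values $1+\eta\ge w_1>\dots>w_k\ge1$. Let $N=(m+1)k$. For $q\in[0,1)$, the instance $\mathcal I_q$ contains:

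- $k$ *regular* candidates, where regular $d$ always has value $w_d$;
- $N$ *outsiders*, each with value $2$ with probability $q$ and value $0$ otherwise;
- one *probe*, with value $w_d$ with probability $\eta/k$ for each $d$, and value $0$ otherwise.

The *standard order* is the order of this list. Let $p_d(q)$ be the probability that regular $d$ is hired on $\mathcal I_q$ in the standard order, and put $p_0(q)=1$.

Let $\varphi(q)$ be the probability that fewer than $k$ outsiders have value $2$. This requires at least $N-k+1=mk+1$ zeros, so
$$\varphi(q)\le2^N(1-q)^{mk+1}.\tag{3}$$

### 3.2 The risk compounds

**Lemma 1.** *If an online algorithm is JEF and either IIF or TIF, then $p_d(q)\le\varphi(q)\,p_{d-1}(q)$ for $1\le d\le k$.*

*Proof.* Consider a candidate of value $w_d$ who arrives after the outsiders, who in turn arrive after regular $d-1$. By JEF, this candidate can be hired only if regular $d-1$ and every positive outsider were hired. In particular, fewer than $k$ outsiders must be positive. (For $d=1$, only this last condition is needed.)

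The decision on regular $d-1$ is made before the outsiders' values are seen, so it is independent of them. Hence the late candidate is hired with probability at most $\varphi(q)$ times the probability that regular $d-1$ is hired.

If the algorithm is IIF, apply this to the probe in the standard order, conditioned on having value $w_d$. Its hiring probability is $p_d(q)$.

If the algorithm is TIF, move regular $d$ to the end and apply it to that candidate. In the new order, regulars $d$ and $d-1$ are still hired with probabilities $p_d(q)$ and $p_{d-1}(q)$. □

*Proof of Theorem 1.* On $\mathcal I_q$, all $mN$ samples of the outsiders are zero with probability $(1-q)^{mN}$. Conditioned on this event, everything the algorithm sees up to the last regular candidate has the same law as on $\mathcal I_0$. Therefore
$$p_d(q)\ge(1-q)^{mN}p_d(0).$$
For $d>m$, Lemma 1 and (3) give
$$p_d(q)\le\varphi(q)^{m+1}\le2^{N(m+1)}(1-q)^{mN+m+1}.$$
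Thus $p_d(0)\le2^{N(m+1)}(1-q)^{m+1}$ for every $q<1$, and so $p_d(0)=0$.

On $\mathcal I_0$, the only candidates of positive value who can be hired are therefore the first $m$ regulars and the probe. Hence $\mathbb E[\mathrm{ALG}]\le(m+\eta)(1+\eta)$, while the prophet obtains at least $k$. Let $\eta\to0$. □

## 4 A Sample-Based Online Algorithm Satisfying IIF, TIF and JEF

### 4.1 The algorithm

The algorithm uses sample vectors $Y^1,\dots,Y^h$ and a cutoff $\tau$. The cutoff will be computed from other samples, so it is independent of $X,Y^1,\dots,Y^h$.

Call a list *crowded* if at least $k$ of its entries exceed $\tau$. We number the candidates in arrival order. For a vector $V$, we write $V_{<t}$ for the entries of the candidates before $t$, and $V_{\ge t}$ for the rest.

**Algorithm 1: Descending Thresholds**

> **Data:** $\tau$ and $Y^1,\dots,Y^h$.
>
> Set $\theta_0=+\infty$. For $d=1,\dots,h$, let $\theta_d$ be the largest entry of $Y^d$ below $\theta_{d-1}$, or $-\infty$ if there is none.
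>
> Let $c$ be the least $d$ such that $Y^d$ is crowded, or $h+1$ if there is none.
>
> **For** $t=1,\dots,n$: reject $t$ if $X_t<\tau$ or $X_{<t}$ is crowded. Otherwise, hire $t$ exactly when one of the following holds.
>
> **(A)** $X_t>\theta_{c-1}$.
>
> **(B)** $X_t<\theta_{c-1}$, $c\le h$, the list $Y^c_{<t}$ is crowded, and the list $(X_{<t},Y^c_{\ge t})$ is not crowded and has no entry in $(X_t,\theta_{c-1})$.

Rule (A) is a threshold rule. On its own it disadvantages late candidates, whose past may be crowded. Rule (B) returns exactly the probability that they lose.

### 4.2 The algorithm is feasible and JEF

**Lemma 2.** *Algorithm 1 makes at most $k$ hires and is JEF.*

*Proof.* Every hire is among the first $k$ candidates above $\tau$, so there are at most $k$ hires.

Suppose that $s$ is rejected and $t>s$ is hired. Since $X_{<t}$ is not crowded, neither is $X_{<s}$. Hence $X_s<\tau$ or $X_s<\theta_{c-1}$.

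In the first case, $X_s<\tau<X_t$. In the second case, rule (A) gives $X_s<\theta_{c-1}<X_t$. Rule (B) gives $X_s\notin(X_t,\theta_{c-1})$, and again $X_s<X_t$. □

### 4.3 The algorithm is IIF and TIF

**Lemma 3.** *For every $t$ and every arrival order,*
$$\Pr[t\text{ is hired}\mid X_t=x]=\Pr[x>\max(\tau,\theta_{c-1})].$$

The right side depends on neither the candidate nor the order, so the algorithm is IIF and TIF.

*Proof.* Condition on $\tau$ and on $X_t=x$. We may assume $x>\tau$. For $1\le d\le h$ and a vector $V$, let $E_d(V)$ be the event that

- $Y^1,\dots,Y^{d-1}$ are not crowded and $x<\theta_{d-1}$, and
- $V$ is not crowded and has no entry in $(x,\theta_{d-1})$.

The event $E_d(Y^d)$ says that $d<c$ and $\theta_d<x<\theta_{d-1}$. These events partition $\{x>\theta_{c-1}\}$, up to a null set. Therefore
$$\Pr[t\text{ is hired by (A)}]=\Pr[x>\theta_{c-1}]-\sum_{d=1}^h\Pr[E_d(Y^d),\ X_{<t}\text{ crowded}].$$

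Exchanging $X_{<t}$ with $Y^d_{<t}$ preserves the joint law of all the variables. It does not change $Y^1,\dots,Y^{d-1}$ or $\theta_{d-1}$. So the $d$th term of the sum equals
$$\Pr\big[E_d\big((X_{<t},Y^d_{\ge t})\big),\ Y^d_{<t}\text{ crowded}\big].$$
On this last event, $c=d$ and $X_{<t}$ is not crowded. It is precisely the event that $c=d$ and $t$ is hired by (B).

The sum thus equals $\Pr[t\text{ is hired by (B)}]$. Since (A) and (B) are disjoint, the lemma follows. □

### 4.4 The competitive ratio

Let $S_h$ be a sum of $h$ independent uniform variables on $[0,1]$.

**Lemma 4.** *For $0<b\le k$, the ratio of Algorithm 1 on any instance is at least*
$$\frac bk\Big(1-\Pr[\ell(\tau)<b]-\Pr[c\le h]-\Pr[S_h<b]\Big).$$

*Proof.* Condition on $Y^1,\dots,Y^{d-1}$, and let $a=\ell(\theta_{d-1})$. For $z\in[0,1]$ with $a+z\le n$, the expected number of entries of $Y^d$ with level in $[a,a+z]$ is $z$. Hence $\Pr[\ell(\theta_d)<a+z]\le z$.

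So $\ell(\theta_d)$ stochastically dominates $\min(n,a+U)$, where $U$ is uniform on $[0,1]$. By induction, $\ell(\theta_h)$ dominates $\min(n,S_h)$.

If $c=h+1$, $\ell(\tau)\ge b$ and $\ell(\theta_h)\ge b$, then every value of level below $b$ exceeds $\max(\tau,\theta_{c-1})$. Now apply Lemma 3, a union bound and (2). □

*Proof of Theorem 2(a).* First suppose that $k\ge k_0$, a large absolute constant. Let $h=\min(m-1,k)$, and let $\tau$ be the $\lceil k/4\rceil$th largest entry of one further sample vector.

By the Chernoff bounds, $\ell(\tau)\in[k/8,k/2]$ except with probability $e^{-\Omega(k)}$. Given $\ell(\tau)\le k/2$, each $Y^d$ is crowded with probability $e^{-\Omega(k)}$. Take $b=h/8$. By symmetry, $\Pr[S_h<b]\le\frac12$. Lemma 4 then gives a ratio of at least
$$\frac{h}{32k}\ge\frac1{64}\min(1,m/k).$$

For $k<k_0$, run Algorithm 1 with capacity $1$, with $h=1$, and with $\tau$ the maximum of a second sample vector. This is the double-sample algorithm of [3]. By Lemma 3, a value $x$ of level at most $\frac12$ is hired with probability
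$$\Pr[\max Y^1<\tau<x]=\tfrac12\Pr[\max Y^1<x]^2\ge\tfrac18.$$
By (2), the ratio against the $k$-selection prophet is at least $1/(16k_0)$. □

*Proof of Theorem 2(b).* We may assume that $k$ is large. Put
$$r=\lfloor k/2\rfloor,\qquad h=3k-r,\qquad L=k-\sqrt{3k\ln k}.$$
Pool $r$ sample vectors, and let $\tau$ be the $\lceil r(L-\sqrt k)\rceil$th largest entry in the pool.

The number of pooled entries with level at most $y$ is a sum of independent Bernoulli variables with mean $ry$. So the Chernoff bounds give $\ell(\tau)\in[L-2\sqrt k,L]$ except with probability $e^{-\Omega(k)}$.

Given $\ell(\tau)\le L$, each $Y^d$ is crowded with probability at most $e^{-(k-L)^2/(2k)}=k^{-3/2}$. Hence
$$\Pr[c\le h]\le3k^{-1/2}+e^{-\Omega(k)}.$$
Since $5k/2\le h\le3k$, Hoeffding's inequality gives $\Pr[S_h<k]\le e^{-k/24}$. Lemma 4 with $b=L-2\sqrt k$ completes the proof. □

### 4.5 Relaxing the requirements

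Let $\tau$ be the entry of rank $\lceil k-C\sqrt{k\ln k}\,\rceil$ in one sample vector, for a large constant $C$ and large $k$. By the Chernoff bounds, except with probability $O(1/k)$, we have $\ell(\tau)\ge k-2C\sqrt{k\ln k}$ and an independent copy of $X$ is not crowded. This cutoff shows what happens when the hypotheses of Theorem 1 are weakened.

*Without JEF.* Take a second sample vector $Y$, and hire $X_t>\tau$ whenever $(X_{<t},Y_{\ge t})$ is not crowded. This list has the law of $X$ and is independent of $X_t$. The rule is therefore IIF and TIF, and by (2) its ratio is $1-O(\sqrt{\ln k/k})$.

*With approximate fairness.* Hiring the first $k$ values above $\tau$ is JEF and has the same guarantee. It is IIF and TIF up to an additive error $O(1/k)$, so Theorem 1 does not extend to errors of that kind. It does extend to fairness up to any fixed multiplicative factor, which only puts a constant into Lemma 1.

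## 5 The Limit with Known Distributions

We prove Theorem 3. The hard instance forces the algorithm to decide on many similar candidates before it learns how many better ones will come.

### 5.1 The instance

Let $M=\lceil k/\ln k\rceil$, $N=2M$ and $\mu=k-M$. A *regular* candidate now has value $1+U/k$, where the *score* $U$ is uniform on $[0,1]$. The candidates arrive in three groups:

1. $N$ regular candidates, with scores $U_1,\dots,U_N$;
2. $n'$ outsiders, each with value $1+2/k$ with probability $\mu/n'$ and value $0$ otherwise;
3. one last regular candidate.

Let $H$ be the number of positive outsiders. Choose $n'$ so large that
$$\Pr[H=j]\ge\tfrac12e^{-\mu}\mu^j/j!\qquad\text{for all }j\le2k.\tag{4}$$

We may assume that, in all $N+1$ regular positions, a score $u$ is hired with the same probability $p(u)$. For an IIF algorithm this is immediate. For a TIF algorithm, assign the $N+1$ regular identities to these positions uniformly at random. This preserves JEF and, by TIF, the expected value. Each position then has the average of the $N+1$ hiring functions.

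Let $J$ be the number of hires from the first group. For $0\le t\le N$, let the *bar* $B_t$ be the largest rejected score among the first $t$ candidates, or $0$ if none was rejected. Put
$$\beta=\Pr[B_N>3/4].$$
The pair $(J,B_N)$ is independent of $H$.

By JEF, the last candidate can be hired only if their score is at least $B_N$ and all positive outsiders were hired. So, for almost every $u$,
$$p(u)\le\Pr[B_N\le u,\ J+H<k].\tag{5}$$

### 5.2 The jobs can rarely run out

**Lemma 5.** $\displaystyle\Pr[B_N\le3/4,\ J+H\ge k]\le32\max\Big(\frac{576}{N^2},\frac{4\beta}{N}\Big).$

*Proof.* Let $w(u)=(u-\frac34)_+$ and $W(u)=w(u)^2/2$, so that $W'=w$. Define
$$s_t=\int_0^1w(u)\big(\Pr[B_t\le u]-p(u)\big)\,du=W(1)-\mathbb E[W(B_t)]-\int_0^1w(u)p(u)\,du.$$
The sequence $s_t$ is nonincreasing. Since $W(1)=1/32$, inequality (5) gives
$$s_N\ge\tfrac1{32}\Pr[B_N\le3/4,\ J+H\ge k].$$
It remains to bound $s_N$, and we may assume $s_N>0$.

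Suppose that all of the algorithm's randomness is drawn at the start. For $t<N$, let $R_t$ be the set of scores in $[B_t,1]$ at which it would reject candidate $t+1$, given the history. By JEF, scores below $B_t$ are rejected as well. Hence, for almost every $u$,
$$p(u)=\Pr[B_t\le u]-\Pr[u\in R_t].$$
Put $y_t=\int_{R_t}w(u)\,du$. The bar moves to $U_{t+1}$ if $U_{t+1}\in R_t$, and otherwise stays where it is. Therefore
$$s_t=\mathbb E[y_t],\qquad s_t-s_{t+1}=\mathbb E\int_{R_t}\big(W(u)-W(B_t)\big)\,du.$$

In the inner integral, substitute $z=W(u)-W(B_t)$ on $R_t\cap(\frac34,1]$. It becomes the integral of $z/w(u)$ over a subset of $[0,\infty)$ of measure $y_t$. There are two cases.

- If $B_t\le\frac34$, then $z/w(u)=\sqrt{z/2}$. The integral is at least $\int_0^{y_t}\sqrt{z/2}\,dz=\frac{\sqrt2}{3}y_t^{3/2}$.
- If $B_t>\frac34$, then $z/w(u)\ge4z$. The integral is at least $2y_t^2$.

Write $s_t=a+b$, where $a=\mathbb E[y_t;\,B_t\le\frac34]$ and $b=\mathbb E[y_t;\,B_t>\frac34]$. Note that $\Pr[B_t>\frac34]\le\beta$. Jensen's inequality and Cauchy–Schwarz give
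$$s_t-s_{t+1}\ge\frac{\sqrt2}{3}a^{3/2}+\frac{2b^2}{\beta}\ge\min\Big(\frac{s_t^{3/2}}6,\frac{s_t^2}{2\beta}\Big),$$
because one of $a,b$ is at least $s_t/2$. (If $\beta=0$, then $b=0$, and we omit the terms that divide by $\beta$.)

The function $\psi(s)=12/\sqrt s+2\beta/s$ is convex and decreasing. Thus
$$\psi(s_{t+1})-\psi(s_t)\ge\Big(\frac6{s_t^{3/2}}+\frac{2\beta}{s_t^2}\Big)(s_t-s_{t+1})\ge1.$$
Summing over $t$ gives $\psi(s_N)\ge N$. One of the two terms of $\psi(s_N)$ is then at least $N/2$, so $s_N\le\max(576/N^2,\,4\beta/N)$. □

### 5.3 Counting the unfilled jobs

Let $\Delta$ be $k$ minus the expected number of hires of positive value.

**Lemma 6.** *We have $\Delta\ge\mathbb E[(M-1-J)_+]$ and $\Delta\ge(M/2-1)\beta-2\sqrt N$.*

*Proof.* There are at most $\min(k,J+H+1)$ positive hires, so $\Delta\ge\mathbb E[(k-1-J-H)_+]$. The variable $H$ is independent of $J$ and has mean $k-M$. Jensen's inequality gives the first claim.

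Let
$$D=\sup_{u\in[0,1]}\big|\#\{i\le N:U_i>u\}-N(1-u)\big|.$$
The Dvoretzky–Kiefer–Wolfowitz inequality [9] states that $\Pr[D>z]\le2e^{-2z^2/N}$. Hence $\mathbb E[D]\le2\sqrt N$.

Every first-group candidate with score above $B_N$ was hired, so $J\ge N(1-B_N)-D$. On the other hand, (5) gives $\mathbb E[J]=N\int_0^1p\le N\,\mathbb E[1-B_N]$. Subtracting the contribution of the event $B_N\le\frac34$ yields
$$\mathbb E[J;\,B_N>\tfrac34]\le N\,\mathbb E[1-B_N;\,B_N>\tfrac34]+2\sqrt N\le\frac{M\beta}2+2\sqrt N.$$
The second claim now follows from $\Delta\ge\mathbb E[M-1-J;\,B_N>\frac34]$. □

*Proof of Theorem 3.* We show that $\Delta\ge(1-o(1))\sqrt{3k\ln k}$. We may assume $\Delta\le\sqrt{3k\ln k}$. Lemma 6 then gives $\beta\le k^{-1/2+o(1)}$, and Lemma 5 gives
$$\Pr[B_N\le3/4,\ J+H\ge k]\le k^{-3/2+o(1)}.\tag{6}$$

Fix $\varepsilon\in(0,1)$ and let $g=\lceil\sqrt{(3-\varepsilon)k\ln k}\,\rceil$. We use the bounds $j!\le e\sqrt j\,(j/e)^j$ and $(1+x)\ln(1+x)-x\le x^2/2$ for $x\ge0$. For $j\ge\mu$, they give
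$$\frac{e^{-\mu}\mu^j}{j!}\ge\frac{e^{-(j-\mu)^2/(2\mu)}}{e\sqrt j}.$$
Sum this over $\mu+g\le j\le\mu+g+\sqrt k$ and use (4). Since $\mu=(1-o(1))k$, we get
$$\Pr[H\ge\mu+g]\ge k^{-(3-\varepsilon)/2-o(1)}.$$

If $J\ge M-g$ and $H\ge\mu+g$, then $J+H\ge k$. By independence and (6),
$$\Pr[J\ge M-g]\le\beta+\frac{k^{-3/2+o(1)}}{\Pr[H\ge\mu+g]}\le\beta+k^{-\varepsilon/2+o(1)}=o(1).$$
The first part of Lemma 6 now gives $\Delta\ge(1-o(1))g$. As $\varepsilon$ was arbitrary, $\Delta\ge(1-o(1))\sqrt{3k\ln k}$.

Finally, $\mathbb E[\mathrm{ALG}]\le(1+2/k)(k-\Delta)$, while
$$\mathbb E[\mathrm{PROPHET}]\ge\mathbb E[\min(k,N+H)]\ge k-\mathbb E|H-\mu|\ge k-\sqrt k.$$
The ratio is therefore at most $1-\Delta/k+O(1/\sqrt k)$. □

## 6 A Single Online Selection

We prove Theorem 4. With $k=1$, JEF says that a hire must be the best candidate seen so far.

### 6.1 A $1/e$-competitive algorithm

Let $G_i$ be the distribution function of the level of candidate $i$, so that $\sum_iG_i(\ell)=\ell$. Let
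$$Q(\ell)=\prod_i\big(1-G_i(\ell)\big)$$
be the probability that all levels exceed $\ell$. The smallest level has density $\rho=-Q'$. The product rule gives $0\le\rho\le\sum_iG_i'=1$ almost everywhere, and we choose a version of $\rho$ with values in $[0,1]$. Define
$$p(\ell)=\rho(\ell)\big(1-e^{-Q(\ell)}\big).$$
We implement $p$ by dividing by the probability that a hire is allowed, as in [2, 3].

**Algorithm 2: Fair Hiring of Records**

> **For** $t=1,\dots,n$: let $A_t(\ell)$ be the probability that nobody is hired before $t$ and all earlier levels exceed $\ell$. If candidate $t$ has level $\ell$ and this event has occurred, hire $t$ with probability $p(\ell)/A_t(\ell)$. Otherwise reject $t$.

We check by induction that $A_t(\ell)\ge p(\ell)$. Suppose that each earlier candidate is hired with conditional probability $p$. The probability that one of them is hired at a level exceeding $\ell$ is then at most
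$$\int_\ell^np=\int_0^{Q(\ell)}(1-e^{-y})\,dy=Q(\ell)-1+e^{-Q(\ell)}.$$
All earlier levels exceed $\ell$ with probability at least $Q(\ell)$. Subtracting gives $A_t(\ell)\ge1-e^{-Q(\ell)}\ge p(\ell)$.

Hence the algorithm is well defined, and candidate $t$ is also hired with conditional probability $p$. The algorithm is therefore IIF and TIF. It is JEF by construction.

Both $v$ and $1-e^{-Q}$ are nonincreasing. Chebyshev's integral inequality for the density $\rho$, together with (1), gives
$$\mathbb E[\mathrm{ALG}]=\int v\,(1-e^{-Q})\,\rho\ge\Big(\int v\rho\Big)\int_0^1(1-e^{-y})\,dy=\frac1e\,\mathbb E[\mathrm{PROPHET}].$$

### 6.2 Tightness

Let $X_1=1+\eta U_1$. Let $X_2=1+\eta U_2$ with probability $\eta$, and $X_2=0$ otherwise. The scores $U_1,U_2$ are uniform on $[0,1]$, and candidate $1$ arrives first.

For an IIF and JEF algorithm, let $p(u)$ be the common hiring probability at score $u$, and let $P(u)=\int_0^up$. Candidate $2$ can be hired at score $u$ only if candidate $1$ was rejected with a score of at most $u$. Hence
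$$p(u)\le u-P(u)$$
almost everywhere. This says that $(e^uP(u))'\le ue^u$, so $P(1)\le1/e$.

Thus $\mathbb E[\mathrm{ALG}]\le(1+\eta)(1/e+\eta)$, while the prophet obtains at least $1$. Letting $\eta\to0$ proves Theorem 4. □

## 7 Offline Algorithms with $k$ Selections

We prove Theorem 5, extending the single-sample result of [3].

**Algorithm 3: Single-Sample Offline Selection**

> **Data:** one sample vector $Y$.
>
> Hire the $k-1$ best candidates. Let $I$ be the $k$th best candidate, and hire $I$ if $X_I>Y_I$.

### 7.1 The algorithm is IIF and JEF

The hires form an initial segment of the ranking, so the algorithm is JEF.

Given $X_i=x$, candidate $i$ is hired exactly when fewer than $k$ entries of $(X_1,\dots,X_{i-1},Y_i,X_{i+1},\dots,X_n)$ exceed $x$. This vector has the law of $X$ for every $i$, so the algorithm is IIF.

### 7.2 The algorithm is $k/(k+1)$-competitive

Let $\ell_i$ be the level of candidate $i$, and let $G_i$ be its distribution function. Given $X$, candidate $I$ is hired with probability $1-G_I(\ell_I)$.

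Fix $u\in(0,1)$ and let $t_i=\max\{\ell:G_i(\ell)=u\}$. Let $K$ consist of $k$ candidates with the smallest $t_i$. Let $E$ be the event that $\ell_i\le t_i$ for all $i\in K$, so that $\Pr[E]=u^k$.

On $E$ we have $\ell_I\le t_I$, and hence $G_I(\ell_I)\le u$. This is immediate if $I\in K$. If $I\notin K$, note that $k$ candidates have level at most $\max_{i\in K}t_i$. So $\ell_I\le\max_{i\in K}t_i\le t_I$.

Harris's inequality [8] states that two coordinatewise nonincreasing functions of independent variables have nonnegative covariance. Both $\mathbb 1_E$ and the $k$th largest value $X_I$ are nonincreasing in the levels. Therefore
$$\mathbb E[X_I;\,G_I(\ell_I)\le u]\ge\mathbb E[X_I\mathbb 1_E]\ge u^k\,\mathbb E[X_I].$$
Integrating over $u$ gives $\mathbb E[X_I(1-G_I(\ell_I))]\ge\mathbb E[X_I]/(k+1)$. Since $kX_I\le\mathrm{PROPHET}$, we conclude that
$$\mathbb E[\mathrm{ALG}]\ge\mathbb E[\mathrm{PROPHET}]-\frac k{k+1}\mathbb E[X_I]\ge\frac k{k+1}\mathbb E[\mathrm{PROPHET}].$$

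### 7.3 Tightness

Take $k$ candidates with values $1+\eta U_i$, where the scores $U_i$ are uniform on $[0,1]$. Add one candidate who has a value of this form with probability $\eta$, and value $0$ otherwise.

By JEF, the added candidate cannot be hired when all $k$ others are better. By IIF, the common hiring probability at score $u$ is therefore at most $1-(1-u)^k$. Hence
$$\mathbb E[\mathrm{ALG}]\le(1+\eta)(k+\eta)\int_0^1\big(1-(1-u)^k\big)\,du=(1+\eta)(k+\eta)\frac k{k+1}.$$
The prophet obtains at least $k$. Letting $\eta\to0$ proves Theorem 5. □

## 8 Open Questions

The exact constant in Theorem 1 is not settled. When $m\to\infty$ and $m=o(k)$, taking $b=(\frac12-o(1))h$ in the proof of Theorem 2(a) gives the ratio $(\frac12-o(1))\,m/k$. Can the remaining factor of two be removed?

With known distributions, we have the optimal online ratio under IIF and JEF for $k=1$ and asymptotically for large $k$. We do not know it for $k=2$.

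Finally, Theorem 1 survives multiplicative errors in fairness but not additive errors of order $1/k$. It would be interesting to know how the number of samples needed for a constant ratio grows as the permitted additive error tends to zero.

## References

[1] A. Abdulkadiroğlu and T. Sönmez. "School Choice: A Mechanism Design Approach". In: *American Economic Review* 93.3 (2003), pp. 729–747.

[2] S. Alaei. "Bayesian Combinatorial Auctions: Expanding Single Buyer Mechanisms to Many Buyers". In: *SIAM Journal on Computing* 43.2 (2014), pp. 930–972.

[3] M. Arsenis and R. Kleinberg. "Individual Fairness in Prophet Inequalities". In: *EC 2022*. arXiv:2205.10302.

[4] P. D. Azar, R. Kleinberg, and S. M. Weinberg. "Prophet Inequalities with Limited Information". In: *SODA 2014*, pp. 1358–1377.

[5] A. Cristi and J. Zhang. "An Optimal Single-Sample Prophet Inequality for XOS Valuations". arXiv:2612.38511 (2026).

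[6] S. Dughmi, V. Livanos, and P. Nuti. "Optimal Contention Resolution from Samples". arXiv:2611.08673 (2026).

[7] S. Gupta and V. Kamble. "Individual Fairness in Hindsight". In: *Journal of Machine Learning Research* 22 (2021), pp. 1–35.

[8] T. E. Harris. "A lower bound for the critical probability in a certain percolation process". In: *Proceedings of the Cambridge Philosophical Society* 56 (1960), pp. 13–20.

[9] P. Massart. "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality". In: *The Annals of Probability* 18.3 (1990), pp. 1269–1283.

[10] Q. McIntyre, E. Steinberg, P. Westbrook, and E. Zhang. "Estimated Prophet: The Prophet Inequality in Fair, Sample, and Multi-Selection Settings". SURIM report, Stanford University (2023).

[11] P. Nuti and P. Westbrook. "Static Pricing for Single Sample Multi-unit Prophet Inequalities". Preprint (2024).
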